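# MARKOV DECISION PROCESSES: HOW TWO MOMENT OPTIMAL POLICIES CAN DIFFER

Claude

*Autonomous unpublished manuscript*

In a finite discounted Markov decision process all moment optimal policies have the same return distribution, but they may pay different streams of rewards. We compare two streams through their balance, the accumulated difference with interest. Any two moment optimal policies can be coupled so that their returns are equal and the balance stays in a finitely generated group. The balance can be confined to a finite set in three cases: the discount factor and rewards are rational; the discount factor is transcendental; or the return distribution is singular and the discount factor has no algebraic conjugate of modulus one. An example shows that singularity cannot be dropped from the last case. For rational data with integer rewards, the coupling yields a deterministic stopping rule for Jaquette's algorithm, with running time polynomial in the length of the data and the range of the rewards.

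**1. Introduction.** Jaquette [8] ranks the policies of a finite discounted Markov decision process lexicographically by the signed moments of their total return. Since every moment is consulted, two policies remain tied only if their returns have the same distribution. He observes that such ties can occur and that his algorithm may stop once they are recognized. We ask how the reward streams of two tied policies are related.

One way to create a tie is to move payments in time at the rate of interest implicit in the discount factor. With discount factor $2/3$, for instance, one may pay 3 tomorrow in place of 2 today. We show, under the hypotheses below, that every tie is of this kind, with a finite list of possible amounts outstanding.

Section 2 fixes notation and discusses earlier work. Section 3 constructs a coupling for arbitrary data, and shows that it has finitely many balances when the discount factor and rewards are rational or the discount factor is transcendental. Section 4 treats algebraic discount factors with arbitrary real rewards. If no conjugate of the discount factor has modulus one, finiteness can fail only on the absolutely continuous part of the return distribution, where it sometimes does fail. If there is such a conjugate, we obtain on the singular part only a polynomial bound on the number of balances. Section 5 derives the stopping rule for rational data.

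**2. Preliminaries.** The states are $1,\dots,s$, and each has a finite set of actions. An action vector $f$ chooses an action $f(i)$ in each state $i$. That action determines a real reward $r_f(i)$ and transition probabilities $p_f(i,j)$. A policy is a sequence $\pi=(f_0,f_1,\dots)$ of action vectors. We write $f^\infty$ for a stationary policy and $f\pi$ for $f$ followed by $\pi$. The discount factor satisfies $0<\beta<1$, and $q=1/\beta$. The difference between the largest and smallest rewards is $\rho$.

Let $X_t$ and $r_t$ be the state and reward at time $t$, and put

$$R_t=\sum_{u\ge0}\beta^u r_{t+u},\qquad V_t=\sum_{u<t}q^{t-u}r_u .$$

Thus $R=R_0$ is the total return, $V_t$ is the past income with interest, and

$$q^tR=V_t+R_t. \tag{2.1}$$

Given a second stream, marked by primes, let $d_t=r_t-r_t'$. The *balance* $B_t=V_t-V_t'$ satisfies

$$B_0=0,\qquad B_{t+1}=q(B_t+d_t). \tag{2.2}$$

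A bounded balance implies $R=R'$. Conversely, $R=R'$ implies

$$B_t=R_t'-R_t,\qquad |B_t|\le \rho/(1-\beta). \tag{2.3}$$

Let $G_\pi(z)$ be the column vector of entire functions $E_i^\pi e^{zR}$, where $i$ is the initial state. Let $Q_f(z)$ be the matrix with entries $e^{zr_f(i)}p_f(i,j)$. The Markov property gives

$$G_{f\pi}(z)=Q_f(z)G_\pi(\beta z). \tag{2.4}$$

A policy is *moment optimal* if it lexicographically maximizes $(ER,-ER^2,ER^3,\dots)$ from every initial state. We use the following facts ([8], Lemmas 3.4 and 3.6). There are a stationary policy, whose transform we call $G$, and a number $\lambda_0>0$ such that $G_\pi\ge G$ on $[-\lambda_0,0]$ for all $\pi$. A policy $\pi$ is moment optimal exactly when $G_\pi=G$.

Call $f$ *conserving* if

$$G(z)=Q_f(z)G(\beta z). \tag{2.5}$$

LEMMA 2.1. *A policy made of conserving action vectors has transform $G$. Every moment optimal policy agrees almost surely with such a policy.*

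PROOF. Suppose $\pi$ is made of conserving vectors. By (2.4) and (2.5), following $\pi$ for $t$ periods and then the stationary optimal policy gives transform $G$. Let $t\to\infty$ to obtain $G_\pi=G$.

Next suppose $[G_{f\pi}]_i=G_i$. On $[-\lambda_0,0]$,

$$G_i(z)=[Q_f(z)G_\pi(\beta z)]_i\ge[Q_f(z)G(\beta z)]_i\ge G_i(z).$$

By analytic continuation, row $i$ of (2.5) holds, and $[G_\pi]_j=G_j$ whenever $p_f(i,j)>0$. Inductively, every action that a moment optimal policy takes with positive probability satisfies its row of (2.5). Replace its other actions by those of the stationary optimal policy. ∎

From now on moment optimal policies are taken to consist of conserving vectors. We fix an initial state $i$ and write $\mu$ for their common return distribution. A *coupling* of two policies is a joint distribution of two trajectories with the prescribed marginals.

Our results also apply to any two finite Markov chains with rewards whose returns are equal in distribution. To see this, adjoin an initial state with two actions that pay the same reward and lead to the two chains. Every policy is then moment optimal.

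For an example, let $\beta=2/3$. One chain pays independent rewards uniform on $\{0,3,6,9\}$. Another pays independent rewards, the first uniform on $\{0,2,3,5\}$ and the rest uniform on $\{0,2,9,11\}$. With independent fair bits $\xi_t,\eta_t$, put

$$r_t=3\xi_t+6\eta_t,\qquad r_0'=3\xi_0+2\xi_1,\qquad r_t'=2\xi_{t+1}+9\eta_{t-1}\quad(t\ge1).$$

Then $B_t=9\eta_{t-1}-3\xi_t$ for $t\ge1$, so the chains are tied.

Tied policies can always be coupled with $R=R'$, and the balance is then bounded. Finiteness is a much stronger property. At $\beta=2/3$ there are many pairs of distinct zero-one streams with equal returns, and for each of them the denominators of $B_t$ tend to infinity.

There is a classical case in which finiteness is automatic: the rewards are integers and $q$ is a Pisot number, that is, an algebraic integer whose other conjugates lie inside the unit circle. See Garsia [7] and Frougny [6], from whom we take the device of bounding all conjugates of a balance.

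The closest probabilistic result that we know is due to Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi ([3], Theorem 3). For any finite chain, any $\beta$ and any fixed $x$, they show that the sequence $R_t$ almost surely takes finitely many values on the event $R=x$. By (2.3), this handles the atoms of $\mu$ for stationary policies. It gives no information about the continuous part. Their work builds on the analysis of denominators by Boker, Henzinger and Otop [5], which we also use.

Recursions for the moments and distribution of the return appear in Sobel [10], and moment optimality has recently been revisited in [2]. Equality in distribution of entire output processes can be tested by linear algebra (Blackwell and Koopmans [4], Tzeng [11]). Kiefer et al. [9] give a randomized test for undiscounted rewards on finite words. Finally, studying the linear relations among solutions of an equation like (2.5), and splitting them by residue classes of exponents, are ideas from the theory of Mahler equations; see, for example, Adamczewski and Faverjon [1].

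**3. Optimal incomes agree modulo a finitely generated group.** Let $\Gamma\subset\mathbb R$ be the vector space over $\mathbb Q(\beta)$ spanned by the rewards. It is countable. In this section and the next, the transition probabilities may be arbitrary real numbers.

THEOREM 1. *There is a finitely generated subgroup $\Lambda$ of $\Gamma$ such that the joint distribution of*

$$R,\quad V_1+\Lambda,\quad V_2+\Lambda,\ \dots \tag{3.1}$$

*is the same under all moment optimal policies. Any two such policies can be coupled so that, almost surely, $R=R'$ and $B_t\in\Lambda$ for all $t$. In any such coupling the following hold.*

(a) *If the rewards are integers and $\beta=a/b$ in lowest terms, then every $B_t$ lies in*

$$\mathcal B=\{0,\pm b,\dots,\pm hb\},\qquad h=\lfloor\rho/(b-a)\rfloor. \tag{3.2}$$

(b) *If $\beta$ is transcendental, then every $B_t$ lies in a fixed finite set.*

Rational rewards reduce to integer rewards by a change of scale.

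The proof rests on the linear relations among the components of $G$. Let $\mathcal E$ be the ring of finite sums $\sum_x c_xe^{xz}$ with $c_x$ real and $x\in\Gamma$. Such a function determines its coefficients. The fraction field $K$ of $\mathcal E$ is a subfield of the meromorphic functions. For a row vector $v=\sum_xv_xe^{xz}$ in $\mathcal E^s$ and a set $C\subset\Gamma$, put

$$\|v\|=\sum_{x,j}|v_x(j)|,\qquad v|_C=\sum_{x\in C}v_xe^{xz},\qquad (T_fv)(z)=v(qz)Q_f(qz).$$

One may regard $v$ as a signed distribution of income and state, which $T_f$ advances by one period. Clearly $\|T_fv\|\le\|v\|$.

Let

$$\mathcal N=\{v\in\mathcal E^s: vG\equiv0\}.$$

For conserving $f$, equation (2.5) gives $((T_fv)G)(z)=(vG)(qz)$. Hence, for conserving $f$ and $g$,

$$v-v'\in\mathcal N\quad\text{implies}\quad T_fv-T_gv'\in\mathcal N. \tag{3.3}$$

LEMMA 3.1. *There is a finitely generated subgroup $\Lambda$ of $\Gamma$ such that $v|_C\in\mathcal N$ for every $v\in\mathcal N$ and every coset $C$ of $\Lambda$.*

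PROOF. The set $W=\{v\in K^s:vG\equiv0\}$ is a subspace of $K^s$. It is therefore the left kernel of a matrix $Y$ over $K$. Clearing denominators, we may take the entries of $Y$ in $\mathcal E$. Let $\Lambda$ be generated by the finitely many exponents occurring in $Y$. Multiplication by $Y$ does not move an exponent out of its coset, so $(v|_C)Y=(vY)|_C=0$. ∎

PROOF OF THEOREM 1. Fix cosets $C_1,C_2,\dots$ of $\Lambda$. For a moment optimal policy $\pi=(f_0,f_1,\dots)$, let $v_t^\pi$ be the row vector whose $j$th component is

$$E_i^\pi\big[e^{zV_t};\ V_1\in C_1,\dots,V_t\in C_t,\ X_t=j\big]. \tag{3.4}$$

Then $v_0^\pi$ is the unit vector $\mathbf e_i$, and

$$v_{t+1}^\pi=(T_{f_t}v_t^\pi)|_{C_{t+1}}.$$

By (3.3), Lemma 3.1 and induction,

$$v_t^\pi-v_t^{\pi'}\in\mathcal N \tag{3.5}$$

for any two moment optimal policies. By (2.1) and Lemma 2.1,

$$v_t^\pi(z)G(z)=E_i^\pi\big[e^{zq^tR};\ V_1\in C_1,\dots,V_t\in C_t\big].$$

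These transforms determine the distribution of (3.1), and by (3.5) they do not depend on $\pi$. To couple two policies, draw (3.1) from its common distribution, and then draw each trajectory from its conditional distribution.

For (a), note that $B_t\in\mathbb Z[1/a]$ and that the elements of $\Lambda$ have bounded denominators. Suppose a prime divisor of $a$ divides the denominator of some $B_t$. By (2.2), its exponent in the denominator then increases at every later step, which is impossible. So all the $B_t$ are integers. The equation $aB_{t+1}=b(B_t+d_t)$ shows that they are multiples of $b$, and (2.3) gives (3.2).

For (b), choose a basis of $\Gamma$ over $\mathbb Q(q)$ in which all rewards have coordinates in $\mathbb Z[q]$. The coordinates of

$$B_t=\sum_{u=1}^tq^ud_{t-u}$$

are integer polynomials in $q$. Their coefficients are bounded uniformly in $t$, since each receives contributions from a bounded number of terms. Their degrees are also bounded, because the coordinates of elements of $\Lambda$ are integer combinations of finitely many rational functions. Only finitely many polynomials meet both bounds. ∎

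In case (a), suppose the streams first differ at time $t$. Then $B_{t+1}=bd_t/a$ is a nonzero element of $\mathcal B$, which requires $\rho\ge a$ and $\rho\ge b-a$. So if $\rho<\max(a,b-a)$, all moment optimal policies generate the same reward process in distribution. The threshold is exact, since the streams $(a,0,0,\dots)$ and $(0,b-a,b-a,\dots)$ have equal returns.

**4. On the singular part the conjugate returns agree.** A finitely generated group can be dense in the line, so Theorem 1 does not give finiteness in general. The next theorem locates the obstruction. Singular always means singular with respect to Lebesgue measure, and includes both atomic and singular continuous distributions.

THEOREM 2. *Let $\beta$ be algebraic and let the rewards be arbitrary real numbers. Let $\sigma$ be the total mass of the singular part of $\mu$. Let $\nu$ be the dimension of $\Gamma$ over $\mathbb Q(\beta)$ multiplied by the number of conjugates of $\beta$ of modulus one.*

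*There are sets $\mathcal B_0\subset\mathcal B_1\subset\cdots$ with $|\mathcal B_t|=O((1+t)^\nu)$ such that any two moment optimal policies have a coupling as in Theorem 1 for which*

$$P(B_t\in\mathcal B_t\text{ for all }t)\ge\sigma. \tag{4.1}$$

*In particular, if $\mu$ is singular and $\beta$ has no conjugate of modulus one, the balance stays in a fixed finite set almost surely.*

We begin with a criterion for absolute continuity. Its proof uses the standard Littlewood–Paley decomposition into frequency bands.

LEMMA 4.1. *Let $\psi$ be a compactly supported complex measure on the line, and put $\Psi(z)=\int e^{zx}\psi(dx)$. Suppose that*

$$\Psi(q^tz)=\theta^t\,w_t(z)H(z)\qquad(t=0,1,\dots),$$

*where $|\theta|<1$, $H$ is a column of meromorphic functions, and the rows $w_t\in\mathcal E^s$ have bounded norms. Then $\psi$ is absolutely continuous.*

PROOF. Choose $\varepsilon>0$ so that $H$ has no pole in $0<|z|<\varepsilon$. Let $\chi$ be smooth, compactly supported in $(-\varepsilon,\varepsilon)$, and equal to one near zero. Put $\chi_1(\omega)=\chi(\omega)-\chi(q\omega)$. Since $\chi_1$ vanishes near zero, each $\chi_1(\omega)H_j(\mathrm i\omega)$ is smooth and compactly supported. It is therefore the Fourier transform of an integrable function $\kappa_j$.

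It follows that $\chi_1(\omega)\Psi(\mathrm iq^t\omega)$ is the transform of

$$\theta^t\sum_{x,j}(w_t)_x(j)\,\kappa_j(\,\cdot-x),$$

whose $L^1$ norm is $O(|\theta|^t)$. Rescaling the argument of a Fourier transform preserves the $L^1$ norm of the underlying function. So $\chi_1(\beta^t\omega)\Psi(\mathrm i\omega)$ is also the transform of a function of norm $O(|\theta|^t)$.

The function $\chi(q\omega)\Psi(\mathrm i\omega)$ is smooth and compactly supported, so it too is the transform of an integrable function. Finally,

$$\chi(q\omega)+\sum_{t=0}^n\chi_1(\beta^t\omega)=\chi(\beta^n\omega)\to1 .$$

Thus $\Psi(\mathrm i\omega)$ is the transform of a series that converges in $L^1$, and the sum of that series is a density for $\psi$. ∎

We next define the conjugate returns. Fix a basis of $\Gamma$ over $\mathbb Q(\beta)$. Taking one coordinate and applying one embedding $\mathbb Q(\beta)\to\mathbb C$ gives an additive map $\ell:\Gamma\to\mathbb C$. It satisfies $\ell(\beta x)=\beta_\ell\,\ell(x)$, where $\beta_\ell$ is a conjugate of $\beta$. There are finitely many such maps. Let $\mathcal L$ consist of those with $|\beta_\ell|<1$, and put

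$$L(x)=(\ell(x))_{\ell\in\mathcal L},\qquad Z_\ell=\sum_{t\ge0}\beta_\ell^t\,\ell(r_t),\qquad Z=(Z_\ell)_{\ell\in\mathcal L}.$$

The vector $Z$ is bounded.

Choose a Borel set $\Sigma$ of Lebesgue measure zero that carries the singular part of the optimal return distribution from every state. The maps $x\mapsto q^nx+\gamma$, with $n\in\mathbb Z$ and $\gamma\in\Gamma$, form a countable group. By enlarging $\Sigma$ we may assume it is invariant under this group. We still have $\mu(\Sigma)=\sigma$.

Fix a conserving $f$. For $v\in\mathcal E^s$, define a compactly supported signed measure $M_v$ on $\mathbb R\times\mathbb C^{\mathcal L}$ by

$$\int\phi\,dM_v=\sum_{x,j}v_x(j)\,E_j^{f^\infty}\big[\phi(x+R,\ L(x)+Z);\ R\in\Sigma\big].$$

This measure is linear in $v$ and has two further properties.

(i) Multiplying $v$ by $e^{xz}$ translates $M_v$ by $(x,L(x))$.

(ii) $M_{T_fv}$ is the image of $M_v$ under $(x,\zeta)\mapsto(qx,(\zeta_\ell/\beta_\ell)_{\ell\in\mathcal L})$.

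Property (i) is immediate. For (ii), condition on $X_1$ and use

$$q(x+R)=q(x+r_0)+R_1,\qquad \beta_\ell^{-1}(\ell(x)+Z_\ell)=\ell(q(x+r_0))+\sum_{u\ge0}\beta_\ell^u\,\ell(r_{1+u}),$$

together with the fact that $R\in\Sigma$ exactly when $R_1\in\Sigma$.

LEMMA 4.2. *If $v\in\mathcal N$, then $M_v=0$.*

PROOF. For a multi-index $k=(k_\ell)_{\ell\in\mathcal L}$, put

$$\Psi_k(v)(z)=\int e^{zx}\zeta^k\,dM_v(x,\zeta).$$

This is the transform of a complex measure on the line that is carried by $\Sigma$. We show by induction on $|k|$ that $\Psi_k$ vanishes on $\mathcal N$.

For $k=0$, the measure in question is the restriction to $\Sigma$ of the measure with transform $vG$. It is zero when $v\in\mathcal N$.

Let $|k|\ge1$. By (i) and the binomial theorem, $\Psi_k(e^{xz}v)$ equals $e^{xz}\Psi_k(v)$ plus terms involving $\Psi_{k'}(v)$ with $|k'|<|k|$. Those terms vanish on $\mathcal N$. Hence $\Psi_k$ is $\mathcal E$-linear on $\mathcal N$.

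By passing to fractions, the restriction of $\Psi_k$ to $\mathcal N$ extends to a $K$-linear map from the space $W$ of Lemma 3.1 into the meromorphic functions. Extend it to $K^s$ by setting it equal to zero on a complement of $W$. We obtain a meromorphic column $H$ such that

$$\Psi_k(v)=vH\qquad\text{for all }v\in\mathcal N.$$

Put $\theta=\prod_\ell\beta_\ell^{k_\ell}$, so that $|\theta|<1$. If $v\in\mathcal N$, then $T_f^tv\in\mathcal N$ by (3.3), and (ii) gives

$$\Psi_k(v)(q^tz)=\theta^t\,\Psi_k(T_f^tv)(z)=\theta^t\,(T_f^tv)(z)H(z).$$

Since $\|T_f^tv\|\le\|v\|$, Lemma 4.1 shows that the measure with transform $\Psi_k(v)$ is absolutely continuous. It is also carried by the null set $\Sigma$, so it is zero. This completes the induction.

The family $\mathcal L$ is closed under complex conjugation, and $\zeta_{\bar\ell}=\overline{\zeta_\ell}$ on the support of $M_v$. By the Stone–Weierstrass theorem, the functions $e^{zx}\zeta^k$ span a dense set of continuous functions on that support. Hence $M_v=0$. ∎

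LEMMA 4.3. *The joint distribution of (3.1) and $1_\Sigma(R)Z$ is the same under all moment optimal policies.*

PROOF. On the event $R\notin\Sigma$ this is Theorem 1.

Let $\pi$ be moment optimal, and let $\pi_t$ follow $\pi$ for $t$ periods and then use $f^\infty$. Take $v=v_t^\pi$ from (3.4). Then $M_v$ is the distribution under $\pi_t$ of $(q^tR,(\beta_\ell^{-t}Z_\ell))$, restricted to the event

$$\{V_1\in C_1,\dots,V_t\in C_t,\ R\in\Sigma\}.$$

By (3.5) and Lemma 4.2, this measure does not depend on $\pi$.

Fix $n$, and let $\Phi$ be a bounded continuous function of $(R,Z)$ multiplied by the indicator of $\{V_1\in C_1,\dots,V_n\in C_n\}$. Summing over the cosets $C_{n+1},\dots,C_t$ gives

$$E_i^{\pi_t}[\Phi\,1_\Sigma(R)]=E_i^{f^\infty}[\Phi\,1_\Sigma(R)]\qquad(t\ge n). \tag{4.2}$$

The trajectories of $\pi_t$ and $\pi$ can be made to agree until time $t$. Therefore

$$E_i^{\pi_t}[\Phi\,\phi(R)]\to E_i^\pi[\Phi\,\phi(R)]$$

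for every continuous $\phi$. Under all these policies $R$ has the same distribution $\mu$, and $1_\Sigma$ is a limit of continuous functions in $L^1(\mu)$. So the convergence holds for $\phi=1_\Sigma$ as well, and (4.2) holds with $\pi$ in place of $\pi_t$. ∎

PROOF OF THEOREM 2. Couple the policies so that the variables of Lemma 4.3 coincide. On the event $R\in\Sigma$, which has probability $\sigma$, we have $Z=Z'$. On this event, for $|\beta_\ell|<1$,

$$\ell(B_t)=-\sum_{u\ge0}\beta_\ell^u\,\ell(d_{t+u}),$$

which is bounded by a constant. For the remaining maps use

$$\ell(B_t)=\sum_{u=1}^t\beta_\ell^{-u}\,\ell(d_{t-u}).$$

This is bounded by a constant if $|\beta_\ell|>1$, and by a constant times $t$ if $|\beta_\ell|=1$. The constants do not depend on the policies or the trajectories.

Taken together, the maps $\ell$ form the Minkowski embedding of $\Gamma$, under which the finitely generated group $\Lambda$ is discrete. The bounds place $B_t$ in a box with $\nu$ real sides of length $O(1+t)$ and all other sides bounded. Let $\mathcal B_t$ be the set of points of $\Lambda$ in that box. ∎

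We now show that singularity cannot be dropped, even with rewards 0 and 1. Let $\beta=1/\sqrt2$, whose conjugates are $\pm\beta$. An *even stream* pays independent fair bits at times $2,4,6,\dots$ and zero otherwise. Its return is uniform on $[0,1]$. An *odd stream* pays the bits at times $3,5,7,\dots$, and its return is uniform on $[0,\beta]$. Consider two finite chains.

- The first pays an even stream with probability $1/(1+\beta)$. Otherwise it pays an odd stream together with a reward 1 at time 0.
- The second pays an odd stream with probability $\beta/(1+\beta)$. Otherwise it pays an even stream together with a reward 1 at time 1.

Both returns are uniform on $[0,1+\beta]$.

If a pair of streams has finitely many balances, then (2.2) and its conjugate give

$$\sum_t\beta^td_t=\sum_t(-\beta)^td_t=0.$$

The two streams then have the same discounted income from even times and the same from odd times. For the first chain this pair of incomes lies on the bottom or right side of the rectangle $[0,1]\times[0,\beta]$. For the second it lies on the left or top side. These sets meet only in two corners, which have probability zero. So in every coupling the balance almost surely takes infinitely many values.

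If each chain is modified to pay the zero stream with probability $\sigma$, the same argument shows that the bound (4.1) is best possible for every $\sigma$ in $[0,1]$.

**5. The coupling gives a stopping rule.** Jaquette's algorithm constructs, for $m=1,2,\dots$, the set $F^m$ of action vectors whose stationary policies are optimal for the first $m$ moments. Each $F^m$ is a product of action sets $A_i^m$. It contains the nonempty set $F^\infty$ of vectors whose stationary policies are moment optimal, and it equals $F^\infty$ for large $m$ ([8], Lemma 4.2 and Theorems 2 and 3). We can recognize this equality without computing another moment.

THEOREM 3. *Suppose the rewards are integers, and the discount factor and transition probabilities are rational. Given the sets $A_i^m$, one can decide deterministically whether $F^m=F^\infty$, in time polynomial in $\rho$ and the binary length of the data.*

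Choose $f\in F^m$. We have $F^m=F^\infty$ exactly when $G_{g^\infty}=G_{f^\infty}$ for all $g\in F^m$. By (2.4) and iteration, this is equivalent to

$$Q_g(z)G_{f^\infty}(\beta z)=G_{f^\infty}(z)\qquad(g\in F^m).$$

Row $i$ depends only on $g(i)$, so there is one condition for each state $i$ and each action in $A_i^m$. To express it, adjoin to the chain of $f^\infty$ a copy $i'$ of state $i$ that uses this action and is never re-entered. The condition says that $i$ and $i'$ have the same return distribution.

For the rest of the section, $G$, $T$, $r(j)$ and $p(j,l)$ refer to this chain with $s+1$ states. Put $c=\mathbf e_i-\mathbf e_{i'}$. Adding a constant to all rewards, we may assume they lie in $[0,\rho]$. Let $a,b,h$ and $\mathcal B$ be as in Theorem 1(a).

LEMMA 5.1. *We have $cG\equiv0$ if and only if there is a real column vector*

$$y(z)=\sum_{x\in\{0,b,\dots,hb\}}y_xe^{xz}$$

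*such that $y(0)=\mathbf 1$ and $(T^kc)y\equiv0$ for $0\le k\le s$.*

PROOF. Suppose $cG\equiv0$. Let the $j$th component of $y$ be $E_j\exp(zb\lfloor R/b\rfloor)$. Then $y$ has the stated form, and

$$(T^k\mathbf e_i)y=E_i\exp\{z(V_k+b\lfloor R_k/b\rfloor)\}.$$

The same formula holds for $i'$. In the coupling of Theorem 1(a) we have $V_k'=V_k-B_k$ and $R_k'=R_k+B_k$, with $B_k$ a multiple of $b$. The two exponents are therefore equal, and $(T^kc)y\equiv0$.

Conversely, suppose $y$ exists. One of $c,Tc,\dots,T^{s+1}c$ lies in the $K$-span of its predecessors. Since $T(\phi v)=\phi(qz)Tv$ for $\phi\in K$, that span is invariant under $T$. Hence $(T^kc)y\equiv0$ for every $k$, and for real $\omega$,

$$cG(\mathrm i\omega)=\big((T^kc)(G-y)\big)(\mathrm i\beta^k\omega).$$

The right side tends to zero because $\|T^kc\|\le2$ and $G(0)=y(0)$. ∎

PROOF OF THEOREM 3. The vector $v=T^kc$ may have exponentially many terms, but we need only its correlations

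$$D_k(\delta)_{jj'}=\sum_xv_{x+\delta}(j)\,v_x(j').$$

Indeed, the sum of the squares of the coefficients of $vy$ is

$$\sum_{x,x'}y_x^{\top}D_k(x'-x)\,y_{x'}, \tag{5.1}$$

and every difference $x'-x$ here lies in $\mathcal B$.

We have $D_0(0)=c^\top c$ and $D_0(\delta)=0$ for $\delta\ne0$. The definition of $T$ gives

$$D_{k+1}(\delta)_{ll'}=\sum_{j,j'}p(j,l)\,p(j',l')\,D_k\big(\beta\delta-r(j)+r(j')\big)_{jj'}. \tag{5.2}$$

For $\delta\in\mathcal B$, the argument on the right is an integer of modulus at most $\rho/(1-\beta)$. The exponents of $T^kc$ lie in $b\mathbb Z[1/a]$, so $D_k$ vanishes at integers not divisible by $b$. Thus (5.2) involves only the values of $D_k$ on $\mathcal B$, a set of at most $2\rho+1$ points.

The entries of $D_k$ have modulus at most 4. If $N$ is a common denominator of the transition probabilities, they have common denominator $N^{2k}$. So $D_0,\dots,D_s$ can be computed on $\mathcal B$ within the stated time.

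The sum of the forms (5.1) over $0\le k\le s$ is positive semidefinite. Let $J$ be its symmetric matrix, which is rational and has order $(s+1)(h+1)$, and let $\mathbf y$ be the vector obtained by stacking the $y_x$. By Lemma 5.1, the two states are tied exactly when the linear system

$$J\mathbf y=0,\qquad \sum_xy_x=\mathbf 1$$

has a solution. Gaussian elimination decides this in polynomial time. ∎
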